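# A Size-Free No-Survivor Inequality over Signed Random Networks: State-Flipping Model with Bounded Degrees and Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-flipping model, a node moves toward the states of its positive neighbors and toward the negated states of its negative neighbors. Shi, Proutiere, Johansson, Baras and Johansson proved a no-survivor property for finite networks: if the largest state is unbounded, then every state is unbounded. We prove a quantitative form of this property that does not depend on the number of nodes.

Suppose that degrees are bounded, that arcs are sampled independently with probabilities bounded away from zero and one, and that the environment reconnects neighbors in bounded time. For almost every pair of weights and every initial state, a state of modulus one at some node produces, with high probability, a state of modulus at least $e^{-Ct}$ at any given node within distance $t/C$, shortly after time $t$. Arcs may be directed, signs may switch, and the network may be infinite. This is a parabolic Harnack inequality with no positivity assumption.

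On connected undirected networks with recurring edges and persistent frustration, the bound holds at time $t$ itself, with superpolynomially small failure probability. Exponential divergence of one node then forces every state to tend to infinity in modulus. If such a network is also time-invariant, one deterministic exponent gives the growth rate of every node from every nonzero finitely supported initial state.

## 1 Introduction

### 1.1 Motivation

Linear averaging is a basic model of opinion formation and distributed computation [1]. Altafini [2] extended it to antagonistic relations by reversing the sign of a state when it crosses a negative arc. The resulting theory is surveyed in [3].

Shi et al. [4] studied this rule when arcs are sampled at random from a changing signed graph. They showed that small weights give convergence and that large weights can give divergence. They also proved, under arc independence, that no state stays bounded when the largest one does not. A similar *no-survivor property* holds for repulsive gossip [5].

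The proof in [4] waits for an unlikely sequence of updates to carry a large state to a neighbor. It gives no time scale, it does not prevent a node from returning to zero infinitely often, and it is set in a finite network. For a large network, three questions remain. How soon does a disturbance reach a given node? How much of it arrives? Does the node really diverge, and at what rate?

For nonnegative solutions of diffusion equations, the parabolic Harnack inequality answers such questions [6, 7]. Positivity also underlies the theory of random linear growth on lattices [8]. Signed dynamics have no comparison principle, because the contributions of different paths can cancel. For instance, on a positive three-node path with every arc active at all times, the initial state $(1,0,-1)$ is never seen by the middle node.

The theory of random matrix products controls such cancellations in a fixed dimension [9, 10], including for non-identically distributed factors [11, 12]. Its proofs use compactness of projective space, and its constants depend on the dimension. We show that independent arcs control cancellation with no such dependence.

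### 1.2 Contributions

The theorems below assume bounded degrees, independent nondegenerate arc sampling, and weights outside a Lebesgue null set. The null set does not depend on the network.

- **A Harnack inequality.** If neighbors are reconnected in bounded time, a disturbance travels at linear speed and with at most exponential loss, whatever the other states are (Theorem 1).
- **A bound at each time.** On connected undirected networks with recurring edges and persistent frustration, the inequality holds at a prescribed time with superpolynomially small failure probability (Theorem 2).
- **No survivors in finite or infinite networks.** In the first setting, with strong connectivity, all nodes share their upper growth rate. In the second, they also share their lower growth rate (Theorem 3).
- **A common exponent.** If the second setting is time-invariant, the growth rate exists, is deterministic, and is the same for all nonzero finitely supported initial states (Theorem 4).

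Proposition 1 shows that some weights must be excluded, and that frustration cannot be dropped from Theorem 2.

Several ingredients have precedents. Leaving a few Bernoulli variables free and applying an anti-concentration bound follows the free-site method for the Anderson–Bernoulli model [13, 14]. The dichotomy in Lemma 3 resembles the split into compressible and incompressible vectors in [15]. We also use the Littlewood–Offord inequality of Erdős [16], the Prouhet–Thue–Morse identity [17], and the doubling argument of Kesten and Hammersley [18].

The main new steps are Lemma 4, which steers a large state through arbitrary surroundings, and Lemma 6, a Littlewood–Offord inequality that tolerates feedback through the network.

### 1.3 Organization

Section 2 defines the model and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

### Notation

The vector $\mathbf e_x$ equals one at node $x$ and zero elsewhere. Time intervals consist of integers. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the weights $\alpha,\beta$ and on the parameters $\Delta,p,K$ of A1–A3 below.

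## 2 Random Network Model and Node Updates

### 2.1 Dynamic Signed Graphs

The node set $\mathcal V$ is finite or countably infinite. The environment is a deterministic sequence of simple digraphs $\mathcal G_t=(\mathcal V,\mathcal E_t)$, in which each arc $(x,y)\in\mathcal E_t$ has a sign $\sigma_{xy}(t)\in\{1,-1\}$.

The total graph $\mathcal G_*$ has arc set $\mathcal E_*=\bigcup_t\mathcal E_t$. We write $d(x,y)$ for the length of a shortest directed path from $x$ to $y$ in $\mathcal G_*$. A *journey* is a directed walk whose successive arcs are present in the environment at strictly increasing times. The empty journey joins a node to itself.

### 2.2 Random Interactions

In slot $t$, a random set $E_t\subseteq\mathcal E_t$ is sampled. Let $N_i^+(t)$ and $N_i^-(t)$ be the sets of nodes that send a positive and a negative arc of $E_t$ to $i$, respectively.

Two Bernoulli variables $B_t$ and $D_t$ record whether attention is paid to positive and to negative arcs. An arc *fires* if it is sampled and its attention variable equals one. The σ-algebra $\mathcal F_t$ is generated by the slots before $t$.

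### 2.3 Node Updates

With weights $\alpha,\beta>0$, the model of [4] is

$$s_i(t+1)=s_i(t)-\alpha B_t\sum_{j\in N_i^+(t)}\big(s_i(t)-s_j(t)\big)-\beta D_t\sum_{j\in N_i^-(t)}\big(s_i(t)+s_j(t)\big).$$

We write $s(t+1)=W_ts(t)$ and $\Pi(t,t')=W_{t'-1}\cdots W_t$. Degrees will be bounded, so these products are well defined and $s(0)$ may be any element of $\mathbb R^{\mathcal V}$.

## 3 Main Results

We make three assumptions on the network.

**A1.** Every node is incident with at most $\Delta$ arcs of $\mathcal G_*$.

**A2.** The events $\{e\in E_t\}$ for $e\in\mathcal E_t$, $\{B_t=1\}$ and $\{D_t=1\}$, over all $t\ge0$, are mutually independent. For some $p\in(0,1/2]$, each arc event has probability in $[p,1-p]$ and each attention event has probability at least $p$.

**A3.** There is an integer $K$ such that, for every $t$ and every $(x,y)\in\mathcal E_*$, some journey leads from $x$ to $y$ during $[t,t+K)$.

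A finite network whose union graphs over $K_0$ consecutive slots are strongly connected satisfies A3 with $K=|\mathcal V|K_0$. So A1–A3 cover the networks in the no-survivor theorem of [4].

**Definition 1.** A polynomial with integer coefficients has *size at most* $k$ if its degree is at most $k$ and the moduli of its coefficients sum to at most $e^k$. The pair $(\alpha,\beta)$ is *admissible* if there is $c_0$ such that

$$|F(\alpha,\beta)|\ge e^{-c_0k^5}$$

for every $k\ge1$ and every nonzero $F\in\mathbb Z[X,Y]$ of size at most $k$.

Lebesgue-almost every pair is admissible (Lemma 1).

**Theorem 1.** *Assume A1–A3 and let $(\alpha,\beta)$ be admissible. There are $C,c>0$, depending only on $\alpha,\beta,\Delta,p,K$, with the following property. For every initial state, all nodes $i,j$ with $d(j,i)<\infty$, and all integers $t\ge C\,d(j,i)$ and $1\le h\le t$,*

$$\mathbb P\Big(\max_{t\le\tau\le t+h}|s_i(\tau)|<e^{-Ct}|s_j(0)|\Big)\le Ce^{-ch}+Ce^{-ct^{1/11}}.$$

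**Remark 1.** The initial states at nodes other than $j$ may be arbitrarily large and chosen to hide $s_j(0)$. The delay has the optimal order, since information crosses at most one arc per slot. An exponential loss is also unavoidable, since the whole state may decay exponentially.

**Remark 2.** On a finite strongly connected network, the maximum $M(t)=\max_x|s_x(t)|$ grows by at most a constant factor per slot. Take $j$ with $|s_j(0)|=M(0)$. Theorem 1 shows that, with high probability, any given node comes within a factor $e^{-C\,\mathrm{diam}}$ of the current maximum in time proportional to the diameter.

To replace the window $[t,t+h]$ by a single time, we need more structure.

**A4.** For each $t$, the arc $(x,y)$ belongs to $\mathcal E_t$ if and only if $(y,x)$ does, and then the two have the same sign. The graph $\mathcal G_*$ is connected, and each of its arcs is present at least once in any $K$ consecutive slots.

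A4 implies A3. Opposite arcs are still sampled independently, and signs may still switch.

**Definition 2.** A node $i$ is *$\varrho$-frustrated*, where $\varrho\ge1$, if the following holds for every $t$. There is no labeling $\epsilon_x\in\{1,-1\}$ of the ball of radius $\varrho$ about $i$ such that $\epsilon_y=\sigma_{xy}(\tau)\epsilon_x$ for all $\tau\in[t,t+K)$ and all arcs $(x,y)\in\mathcal E_\tau$ inside the ball. The network is *persistently frustrated* if some node is $\varrho$-frustrated for some $\varrho$.

Under A4, every node of a persistently frustrated network is $\varrho$-frustrated for some $\varrho$. When signs are fixed, one cycle with an odd number of negative edges suffices.

**Theorem 2.** *Assume A1, A2 and A4, and let $(\alpha,\beta)$ be admissible. There is $C$, depending only on $\alpha,\beta,\Delta,p,K$, with the following property. If $i$ is $\varrho$-frustrated, then for every $A>0$, every initial state, every node $j$ and every $t\ge\max\{1,C\,d(j,i)\}$,*

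$$\mathbb P\big(|s_i(t)|<e^{-Ct}|s_j(0)|\big)\le C'\,t^{-A}.$$

*Here $C'$ depends only on $A,\varrho,\alpha,\beta,\Delta,p,K$.*

The two inequalities give the following no-survivor theorem.

**Theorem 3.** *Assume A1–A3, let $\mathcal G_*$ be strongly connected, and let $(\alpha,\beta)$ be admissible. Fix any initial state.*

*(i) Almost surely, $\limsup_{t\to\infty}t^{-1}\log|s_i(t)|$ is the same for all nodes $i$.*

*(ii) If A4 holds and the network is persistently frustrated, then almost surely $\liminf_{t\to\infty}t^{-1}\log|s_i(t)|$ is also the same for all nodes. In particular, if it is positive for one node, then $|s_i(t)|\to\infty$ for every node.*

**Remark 3.** The theorem of [4] holds for all weights and detects arbitrarily slow unbounded growth, so Theorem 3 does not contain it. Theorem 3 adds infinite networks, equality of rates, and, in part (ii), divergence along the full time sequence.

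When the environment is constant, the rate exists and is deterministic.

**Theorem 4.** *Assume A1, A2 and A4, and let $(\alpha,\beta)$ be admissible. Suppose that the signed graph and all sampling and attention probabilities are constant in time, and that some cycle has an odd number of negative edges. There is a real number $\lambda$ such that, for every initial state $s(0)\ne0$, almost surely*

$$\liminf_{t\to\infty}\frac1t\log|s_i(t)|\ge\lambda\qquad\text{for all }i\in\mathcal V.$$

*If $s(0)\ne0$ is finitely supported, then almost surely $t^{-1}\log|s_i(t)|\to\lambda$ for all $i\in\mathcal V$.*

The graph need not be finite or spatially homogeneous. Our last statement concerns the hypotheses, and shows that the divergent case of Theorem 4 does occur.

**Proposition 1.**

*(i) For each $\alpha$ in a dense subset of $(1/4,\infty)$, and every $\beta$, the conclusion of Theorem 1 fails on some network satisfying A1–A3.*

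*(ii) There is a network with only positive arcs, satisfying A1, A2 and A4, with the following property. For all weights and all large $t$, some initial state with $s_i(0)=1$ has $\mathbb P(s_i(t)=0)\ge ct^{-1/2}$.*

*(iii) On every network in Theorem 4, $\lambda>0$ for a set of weights of positive Lebesgue measure.*

## 4 Proofs

### 4.1 Supporting Lemmas

The assumptions are invariant under time shifts and the slots are independent. Every estimate may therefore be applied from a finite stopping time, conditionally on the past. In Lemmas 2–6 we assume A1–A3 and admissible weights.

Admissible weights are algebraically independent, so we identify $\mathbb Z[\alpha,\beta]$ with a polynomial ring. In each row of $W_t$, the moduli of all coefficients sum to at most $1+2\Delta$. Hence the entries of $\Pi(t,t')$ have size at most $C(t'-t)$. At the origin $\alpha=\beta=0$, these matrices equal the identity.

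**Lemma 1.** *Almost every pair $(\alpha,\beta)$ is admissible.*

*Proof.* Let $0<\delta\le1$. A one-variable polynomial of degree at most $k$ with leading coefficient $b$ has modulus at least $|b|\delta^k$ at distance at least $\delta$ from its roots. This excludes a subset of $\mathbb R$ of measure at most $2k\delta$.

Let $F\neq0$ have size at most $k$. Apply this bound first to the leading coefficient of $F$ in $Y$, which is an integer polynomial in $X$, and then to $F(\alpha,\cdot)$. We get $|F|\ge\delta^{2k}$ on $[0,\rho]^2$ outside a set of measure $4k\delta\rho$.

For integer $k$ there are at most $(3e^k)^{(k+1)^2}$ such polynomials. Take $\delta=e^{-k^4}$. By the Borel–Cantelli lemma, almost every pair satisfies $|F(\alpha,\beta)|\ge e^{-2k^5}$ for all large $k$ and all these $F$. The classes increase with $k$, so enlarging $c_0$ covers every $k\ge1$. ∎

**Lemma 2.** *If all arcs of some journey from $y$ to $z$ during $[t,t+m)$ fire, then $|\Pi(t,t+m)_{zy}|\ge e^{-Cm^5}$.*

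*Proof.* Evaluate the entries at $(\alpha,\beta)=(\varepsilon,-\varepsilon)$ with $0<\varepsilon<1/\Delta$. Each $W_\tau$ becomes nonnegative, with a positive diagonal and a positive entry for each firing arc. So $\Pi(t,t+m)_{zy}$ is a nonzero polynomial, and admissibility applies. ∎

The next lemma shows that a large state cannot disappear from its neighborhood in one slot.

**Lemma 3.** *For every $\mathcal F_t$-measurable node $x$ there are an $\mathcal F_{t+1}$-measurable node $x'$ and integer $\kappa\ge1$ such that*

$$d(x',x)\le\kappa,\qquad |s_{x'}(t+1)|\ge e^{-C\kappa^5}|s_x(t)|,\qquad \mathbb P(\kappa>k\mid\mathcal F_t)\le e^{-ck}.$$

*Proof.* We may assume $|s_x(t)|=1$. Fix $k\ge1$ and put $\theta=e^{-C_1k^5}$, with $C_1$ to be chosen. Let $S$ consist of the nodes from which $x$ can be reached in $\mathcal G_*$ along a path all of whose nodes have $|s(t)|\ge\theta$.

Suppose $|S|\ge k$. Then $S$ contains $k$ nodes $x'$ with $d(x',x)\le k$. Each of them, independently, has no sampled incoming arc with probability at least $p^\Delta$, and in that case it keeps its state. So one of them has modulus at least $\theta$ at time $t+1$, except with probability at most $(1-p^\Delta)^k$.

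Suppose $|S|<k$, and let $W_S$ be the principal submatrix of $W_t$ on $S$. Its determinant has constant term one and size at most $Ck$, and its cofactors have modulus at most $e^{Ck}$. Hence $\|W_S^{-1}\|_\infty\le e^{C_2k^5}$, with $C_2$ independent of $C_1$. Every node outside $S$ that sends an arc into $S$ has modulus below $\theta$. Therefore

$$\max_{x'\in S}|s_{x'}(t+1)|\ge e^{-C_2k^5}-\Delta\max\{\alpha,\beta\}\,\theta\ge\theta$$

when $C_1$ is large. All nodes of $S$ satisfy $d(x',x)<k$.

Let $\kappa$ be the least $k$ for which some $x'$ has $d(x',x)\le k$ and $|s_{x'}(t+1)|\ge e^{-C_1k^5}$. The two cases give the tail bound. ∎

Iterating Lemma 3 produces a sequence of nodes, which we call a *track*. Its *charge* over a time interval is the sum of the corresponding integers $\kappa$. Over an interval of charge $\Sigma$, the distance from the track to any target increases by at most $\Sigma$, and the tracked modulus is multiplied by at least $e^{-C\Sigma^5}$.

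A track may run away from the target at linear speed. The next lemma reverses this drift.

**Lemma 4.** *Fix a target $i$, a time $t$, and an $\mathcal F_t$-measurable node $x$ with $d(x,i)<\infty$. There are a stopping time $t+T$, an $\mathcal F_{t+T}$-measurable node $x'$, and $\mathcal F_{t+T}$-measurable variables $J,\Sigma$ such that $1\le T\le\Sigma$, $|J|\le C\Sigma$, and*

$$d(x',i)\le\max\{0,\,d(x,i)+J\},\qquad |s_{x'}(t+T)|\ge e^{-C\Sigma^5}|s_x(t)|,$$

$$\mathbb E(J\mid\mathcal F_t)\le-1,\qquad \mathbb P(\Sigma>k\mid\mathcal F_t)\le Ce^{-ck}.$$

*Proof.* We use integers $N$ and $L$, chosen at the end in this order. Put

$$H=2K^2\Delta^KN,\qquad m=K\big\lceil 2p^{-2K}(L+K)\big\rceil .$$

Run a track from $x$, and make attempts at the times $u=t+1,\ t+1+H,\ t+1+2H,\dots$ until one succeeds.

*An attempt.* Let $x_0$ be the position of the track at time $u$, and put $\mu=|s_{x_0}(u)|$. Follow a shortest path from $x_0$ to $i$ for $\min\{L,d(x_0,i)\}$ steps, and call the endpoint $z$. If $|s_z(u)|\ge\mu/2$, the attempt succeeds at once. We then stop at time $u$ with $x'=z$.

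Otherwise $|s(u)|$ drops by at least $\mu/(2L)$ across some arc of this path. Split $[u,u+H)$ into $H/K$ windows of length $K$. By A3, each window contains a journey joining the ends of that arc. Such a journey has at most $K$ arcs, so one of them, $(y',y)$, satisfies

$$|s_{y'}(u)|-|s_y(u)|\ge\frac{\mu}{2LK}.$$

At most $K\Delta^K$ arcs can occur in these journeys. Hence one such arc $e=(y',y)$ is present, with the same sign $\sigma$, in $N$ distinct slots. Note that $d(y,z)\le L+K$.

The attempt succeeds if, throughout $[u,u+H)$, both attention variables equal one and no arc incident with $y$ or $y'$ is sampled, except possibly $e$ in those $N$ slots. This event has conditional probability at least $\pi=p^{(2\Delta+2)H}$, which does not depend on $L$. It does not involve the $N$ sampling variables of $e$, which we call free. After such a success, we wait $m$ more slots and stop.

*The effect of the free variables.* Let $w\in\{\alpha,\beta\}$ be the weight of $e$, and put $a=1-w$ and $g=\sigma s_{y'}(u)-s_y(u)$. Then $|g|\ge\mu/(2LK)$. If $e$ fires $k$ times, the state of $y$ increases by $(1-a^k)g$, and no other node is affected before time $u+H$. Thus

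$$s_z(u+H+m)=f_0+(1-a^k)\,g\,\Pi(u+H,u+H+m)_{zy},\tag{1}$$

where neither $f_0$ nor the matrix entry depends on the free variables.

In each window of $K$ slots, a journey bridging the next arc of a shortest path from $y$ to $z$ fires with probability at least $p^{2K}$. By the choice of $m$ and a binomial tail bound, Lemma 2 applies to the entry in (1), except with probability at most $e^{-cL}$.

The numbers $1,a,\dots,a^N$ are distinct. So when Lemma 2 applies, at most one value of $k$ makes (1) smaller in modulus than $\varepsilon\mu$, for a constant $\varepsilon=\varepsilon(N,L)>0$. A sum of $N$ independent Bernoulli variables with means in $[p,1-p]$ takes any given value with probability at most $CN^{-1/2}$.

Call the outcome *bad* if (1) has modulus below $\varepsilon\mu$. We have shown that its probability is at most

$$\eta=CN^{-1/2}+e^{-cL}.$$

In the bad case let $x'$ be the final position of the track. Otherwise let $x'=z$.

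*The drift.* Let $\Sigma_1$ be the charge up to the end of the successful attempt. Let $\Sigma_2$ be the charge of the $m$ waiting slots, or zero if there are none. Define

$$\Sigma=\Sigma_1+\Sigma_2,\qquad J=\Sigma_1-L+(L+\Sigma_2)\mathbf 1_{\mathrm{bad}} .$$

The stated pathwise inequalities follow from the construction.

The number of attempts is dominated by a geometric variable with parameter $\pi$. So $\mathbb E(\Sigma_1\mid\mathcal F_t)\le C_N$, with $C_N$ independent of $L$. Also $\mathbb E(\Sigma_2^2\mid\mathcal F_t)\le Cm^2\le CL^2$, with constants independent of $N$ and $L$. By the Cauchy–Schwarz inequality,

$$\mathbb E(J\mid\mathcal F_t)\le C_N-L+C\sqrt\eta\,L .$$

Choosing $N$ large and then $L$ large makes this at most $-1$.

Finally, $T$ and the integers $\kappa$ have uniform conditional exponential tails. If $\Sigma>k$, then either $T>\delta k$ or the first $\lfloor\delta k\rfloor$ slots have charge above $k$. For small $\delta>0$, both events are exponentially unlikely in $k$. ∎

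For the next two lemmas, assume A4 and fix a $\varrho$-frustrated node $i$ and a neighbor $y$.

**Open blocks.** Fix $q\ge1$ and a nonempty set of words $\Omega\subseteq\{0,1\}^q$. A *block* consists of $2qK$ consecutive slots. In any block, the edge $\{i,y\}$ is present with one and the same sign $\sigma$ in at least $q$ slots. Mark $q$ such slots and number them $0,\dots,q-1$.

For $\omega\in\Omega$, let $\mathcal A_\omega$ be the event that the following hold throughout the block:

- both attention variables equal one;
- in marked slot $n$, the arc $(y,i)$ is sampled if $\omega_n=1$, and $(i,y)$ is sampled if $\omega_n=0$;
- no other arc incident with $i$ or $y$ is sampled.

These events are disjoint, and each has probability at least $\pi_0=p^{(2\Delta+2)2qK}$. When $\mathcal A_\omega$ occurs, declare the block *open* with probability $\pi_0/\mathbb P(\mathcal A_\omega)$, using an extra independent coin that we add to the filtration. A block is then open with probability at least $e^{-Cq}$. Given that it is open, its word is uniform on $\Omega$ and independent of the remaining arcs and of all other blocks.

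Let $g=\sigma s_y-s_i$, evaluated at the start of the block. Let $w$ be the weight belonging to $\sigma$, and put $a=1-w$ and $\chi=\mathbf e_i+\sigma\mathbf e_y$. Firing either arc multiplies $\sigma s_y-s_i$ by $a$. Consequently, the state at the end of an open block is the one produced by the zero word, plus

$$\Big(w\sum_{n=0}^{q-1}\omega_na^n\Big)\,g\,\chi .\tag{2}$$

**Lemma 5.** *Divide an interval $I$ of $m$ slots into blocks, discarding any remainder, and let $\mu>0$. Let $\mathcal H$ be the event that any $\lceil\sqrt m\rceil$ consecutive times in $I$ include one with $|s_i|\ge\mu$. There are $c_1>0$ and $m_0$, which also depend on $\varrho$, such that for $m\ge m_0$ and $q\le c_1\log m$,*

$$\mathbb P\big(\mathcal H,\ \text{and fewer than }m^{1/8}\text{ open blocks have }|g|\ge c_1\mu\big)\le e^{-m^{1/8}} .$$

*Proof.* Constants in this proof may depend on $\varrho$. Suppose $|s_i(u)|\ge\mu$. We claim that some arc $(x',x)$ in the ball of radius $\varrho$, present at some $\tau\in[u,u+K)$, satisfies

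$$|\sigma_{x'x}(\tau)s_{x'}(u)-s_x(u)|\ge\frac{\mu}{\varrho+1}.$$

If not, every state in the ball has modulus greater than $\mu/(\varrho+1)$. The signs of these states then form a labeling forbidden by Definition 2.

Follow a shortest path from $x$ to $i$ until it first meets $\{i,y\}$. Consider the first block that starts at or after time $u+(\varrho+1)K$, and compare two scenarios for the slots before it. In both, the arcs of the path fire in order, one per window, beginning with $[u+K,u+2K)$. In one of them, $(x',x)$ also fires at time $\tau$. No other arc incident with the ball is sampled.

At the start of the block, the two resulting states differ at exactly one of $i$ and $y$, by at least $\min\{1,\alpha,\beta\}^{\varrho+1}\mu/(\varrho+1)$. So one scenario gives $|g|\ge c_1\mu$, if $c_1$ is small. That scenario, followed by an open block, has conditional probability at least $e^{-Cq}$. This is at least $m^{-1/4}$ for small $c_1$.

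Now repeat the trial, each time waiting until the block has ended and $|s_i|\ge\mu$ again. On $\mathcal H$, the first $\lfloor\sqrt m/2\rfloor$ trials finish inside $I$ when $m$ is large. Count a trial that does not fit inside $I$ as a success. The number of successes then dominates a binomial variable with mean at least $m^{1/4}/3$, and Chernoff's bound completes the proof. ∎

We now choose the words so that they perturb the state at many different orders in the weights. Fix $R\ge1$ and let $q=2^R-1$. Split a word into consecutive segments of lengths $1,2,\dots,2^{R-1}$. Segment $r$ carries the Thue–Morse word of its length if $\zeta_r=0$, and the complementary word if $\zeta_r=1$. Let $\Omega_R$ be the resulting set of $2^R$ words.

Letter $n$ of the Thue–Morse word is the parity of the binary digit sum of $n$. Hence the bracket in (2) equals its value at $\zeta=0$ plus $\sum_r\zeta_rQ_r$, where

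$$Q_r=w\,a^{2^{r-1}-1}\prod_{n=0}^{r-2}\big(1-a^{2^n}\big).$$

The polynomial $Q_r$ vanishes to order exactly $r$ at $w=0$.

**Lemma 6.** *Divide $[t-m,t)$ into blocks and take $\Omega=\Omega_R$. There is $C_R$ such that, for all $\theta>0$ and $N\ge1$,*

$$\mathbb P\Big(|s_i(t)|<\theta,\ \text{and at least }N\text{ open blocks have }|g|>e^{C_Rm^{10}}\theta\Big)\le N^{-R/2}.$$

*Proof.* We may take $N$ to be an integer. Condition on everything except the bits $\zeta_{lr}$ of the open blocks, which we number $l=1,\dots,M$ in time order. These bits are independent and fair. Write $Q_{lr}$ for the polynomial $Q_r$ of block $l$, and put $Q_l(\zeta)=\sum_r\zeta_{lr}Q_{lr}$.

Propagate the increments (2) with the matrices obtained when all bits are zero. The values $g_l$ and the output $f=s_i(t)$ then satisfy

$$g_l=b_l+\sum_{k<l}G_{lk}Q_k(\zeta)g_k,\qquad f=b_0+\sum_lP_lQ_l(\zeta)g_l .\tag{3}$$

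Here $b=(b_0,\dots,b_M)$ is a fixed real vector and $G_{lk},P_l\in\mathbb Z[\alpha,\beta]$. Each $P_l$ has the form $\mathbf e_i^{\mathsf T}\Pi\chi$, so its constant term is one. The initial state enters only through $b$, which has at most $m+1$ coordinates.

*Step 1: reduction to exact zeros.* Let $Z$ be the set of $\zeta$ for which the event in the lemma holds. Its defining inequalities are strict, so they still hold on $Z$ after $b$ is moved to a nearby rational vector.

For each $\zeta$, the quantities $f$ and $g_l$ are linear forms in $b$. Each coefficient is a sum of at most $2^m$ products whose factors belong to disjoint time intervals. It therefore has size at most $Cm$, where $C$ may now depend on $R$.

Consider the matrix whose rows are the forms $f$ for $\zeta\in Z$, and choose a nonzero minor of maximal order. This minor has size at most $Cm^2$, so its modulus is at least $e^{-Cm^{10}}$. Change the coordinates of $b$ indexed by its columns so that its rows vanish. By maximality, all rows then vanish.

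By Cramer's rule, the new vector has entries in $\mathbb K=\mathbb Q(\alpha,\beta)$ and lies within $e^{Cm^{10}}\theta$ of the old one. If $C_R$ is large, each $g_l$ of modulus above $e^{C_Rm^{10}}\theta$ remains nonzero. It is therefore enough to prove that, for $b\in\mathbb K^{M+1}$,

$$\mathbb P\big(f=0,\ \text{and at least }N\text{ of the }g_l\text{ are nonzero}\big)\le N^{-R/2}.\tag{4}$$

*Step 2: revealing the bits order by order.* Let $\nu$ be the order of vanishing at the origin. For a polynomial, $\nu$ is its lowest total degree. It extends to $\mathbb K$ by $\nu(F/F')=\nu(F)-\nu(F')$, with $\nu(0)=\infty$. We have

$$\nu(Q_{lr})=r,\qquad \nu(P_l)=0,\qquad \nu(G_{lk})\ge0 .$$

We reveal the bits in stages. At a given stage, let $\bar\zeta$ agree with the revealed bits and be zero elsewhere, and let $\bar g_l,\bar f$ solve (3) for $\bar\zeta$. Let $\nu_0$ be the minimum of $r+\nu(\bar g_l)$ over the unrevealed pairs $(l,r)$, and let $I$ be the set of minimizers. For every completion $\zeta$,

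$$Q_l(\zeta)g_l-Q_l(\bar\zeta)\bar g_l=\sum_{r:\,(l,r)\text{ unrevealed}}\zeta_{lr}Q_{lr}\bar g_l+Q_l(\zeta)(g_l-\bar g_l).$$

Induction on $l$ in (3) gives $\nu(g_l-\bar g_l)\ge\nu_0$. The last term above therefore has order at least $\nu_0+1$.

If $\nu_0=\infty$, which includes the case that no bits remain, we stop. Then $g=\bar g$, and every block with $g_l\neq0$ has had all its bits revealed.

If $\nu_0<\infty$, then $f=0$ requires

$$\bar f+\sum_{(l,r)\in I}\zeta_{lr}P_lQ_{lr}\bar g_l=0\quad\text{in }\mathbb K/\{x:\nu(x)>\nu_0\}.\tag{5}$$

The coefficients of the bits are nonzero vectors in this rational vector space. Apply a rational linear functional that vanishes on none of them. Erdős's inequality [16] says that a combination of $n$ independent fair bits with nonzero real coefficients takes any given value with probability at most

$$2^{-n}\binom{n}{\lfloor n/2\rfloor}\le(1+n)^{-1/2}.$$

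So (5) has conditional probability at most $(1+|I|)^{-1/2}$. Reveal the bits in $I$ and go to the next stage.

*Step 3: counting.* Let $I_1,I_2,\dots$ be the sets revealed. By Step 2, the variable

$$V=\prod_k\Big[(1+|I_k|)^{1/2}\,\mathbf 1\{(5)\text{ holds at stage }k\}\Big]$$

has expectation at most one.

On the event in (4), condition (5) holds at every stage. Choose $N$ blocks with $g_l\ne0$, and let $n_k$ be the number of their bits in $I_k$. Then $\sum_kn_k=RN$. Two bits of one block have different orders, so they are never revealed together, and hence $n_k\le N$. By concavity,

$$\sum_k\log(1+n_k)\ge\sum_k\frac{n_k}N\log(1+N)=R\log(1+N).$$

Thus $V\ge N^{R/2}$ on this event, and Markov's inequality gives (4). ∎

### 4.2 Proof of Theorem 1

Apply Lemma 4 repeatedly, starting from node $j$ at time zero. Let $T_n,J_n,\Sigma_n$ be the variables of round $n$, and let $t_n=T_1+\dots+T_n$. Call $t_n$, for $n\ge1$, a *visit* if round $n$ ends at $i$.

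The negative drift and the exponential tails give constants $\varepsilon,\gamma>0$ and $\rho<1$ such that, conditionally on the earlier rounds,

$$\mathbb E\,e^{\gamma(J_n+\varepsilon T_n)}\le\rho,\qquad \mathbb E\,e^{\gamma\varepsilon T_n}\le C .$$

Let $n_*$ be the round of the first visit. On $\{n_*>n\}$ we have $d(j,i)+J_1+\dots+J_n\ge0$. Therefore

$$\mathbb E\big[e^{\gamma\varepsilon t_{n+1}};\,n_*>n\big]\le Ce^{\gamma d(j,i)}\rho^n .$$

Summing over $n$ gives $\mathbb E\,e^{\gamma\varepsilon t_{n_*}}\le Ce^{\gamma d(j,i)}$. The same bound with distance zero holds, conditionally, for the time from one visit to the next.

If $[t,t+h]$ contains no visit, then either the first visit comes after $t+h$, or a visit at some $u<t$ is followed by a gap longer than $t+h-u$. For $t\ge d(j,i)/\varepsilon$, the probability of this is at most

$$Ce^{\gamma d(j,i)-\gamma\varepsilon(t+h)}+C\sum_{u<t}e^{-\gamma\varepsilon(t+h-u)}\le Ce^{-ch}.$$

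At most $2t$ rounds end by time $t+h$. So at any visit $\tau\le t+h$,

$$|s_i(\tau)|\ge\exp\Big(-C\sum_{n\le2t}\Sigma_n^5\Big)|s_j(0)| .$$

Except with probability $Ce^{-ct^{1/11}}$, all these $\Sigma_n$ are at most $t^{1/11}$. The variables $\min\{\Sigma_n^5,t^{5/11}\}$ have bounded conditional means. By Azuma's inequality, their sum is at most $Ct$ except with probability $e^{-ct^{1/11}}$. ∎

### 4.3 Proof of Theorem 2

We may assume that $s_j(0)\neq0$ and, by enlarging $C'$, that $t$ is large. Let $C_1$ be the constant of Theorem 1, and suppose $t\ge2C_1d(j,i)$. Put

$$m=\lfloor t^{1/11}\rfloor,\qquad \mu=e^{-C_1t}|s_j(0)|,\qquad \theta=e^{-t}\mu,\qquad R=\lceil176A\rceil .$$

Divide $[t-m,t)$ into blocks with $\Omega=\Omega_R$. By Theorem 1 and a union bound, the event $\mathcal H$ of Lemma 5 fails with probability at most $Ce^{-c\sqrt m}$. By Lemma 5, apart from a further probability $e^{-m^{1/8}}$, at least $m^{1/8}$ open blocks have $|g|\ge c_1\mu$.

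For large $t$ we have $c_1\mu>e^{C_Rm^{10}}\theta$. Lemma 6 now gives

$$\mathbb P\big(|s_i(t)|<\theta\big)\le Ce^{-c\sqrt m}+e^{-m^{1/8}}+m^{-R/16}\le C't^{-A}.$$

This proves the theorem with $C=2C_1+1$. ∎

### 4.4 Proof of Theorem 3

(i) Apply Theorem 1 from time $t$, with delay and window both equal to $m=\lceil\sqrt t\rceil$. The failure probabilities are summable in $t$. So almost surely, for each pair $i,j$ and all large $t$, some $\tau\in[t+m,t+2m]$ satisfies

$$\log|s_i(\tau)|\ge\log|s_j(t)|-Cm .$$

The upper rate at $i$ is thus at least that at $j$. Exchanging the nodes gives equality.

(ii) Apply Theorem 2 from time $t$ with $A=4$. Since $\sum_t\sum_{m\ge\sqrt t}m^{-4}<\infty$, almost surely, for each pair $i,j$,

$$|s_i(t+m)|\ge e^{-Cm}|s_j(t)|\qquad\text{for all large }t\text{ and all }m\ge\sqrt t .\tag{6}$$

Write any large time $t'$ as $t+m$ with $m=\lceil\sqrt{t'}\rceil$. Then (6) shows that the lower rate at $i$ is at least that at $j$. ∎

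### 4.5 Proof of Theorem 4

Fix adjacent nodes $i,y$ and put $\chi=\mathbf e_i+\sigma_{iy}\mathbf e_y$. By Theorem 3 it suffices to study node $i$. Constants may now depend on its frustration radius. If $s(0)\ne0$, Theorem 1 shows that $s_i$ is nonzero at an almost surely finite stopping time. For the lower bound we may therefore assume $|s_i(0)|=1$.

Define

$$X(u)=\log\big|\mathbf e_i^{\mathsf T}\Pi(0,u)\chi\big|,\qquad Z(u)=\max\{X(u)/u,\,-C_0\},\qquad z(u)=\mathbb EZ(u).$$

For large $C_0$ we have $|Z(u)|\le C_0$. By Theorem 2, $X(u)=uZ(u)$ except with probability $O(u^{-1})$.

**Claim.** *There is $\delta\in(0,1/2]$ with the following property. Let $|s_i(0)|=1$, let $u$ be large, and put $m=\lceil\sqrt u\rceil$. For $k\ge1$ and $t\ge ku+(2k+1)m$, there are independent copies $Z_1,\dots,Z_k$ of $Z(u)$ such that*

$$\mathbb P\Big(\log|s_i(t)|<u\sum_{l=1}^kZ_l-C(t-ku)\Big)\le Cku^{-\delta}.\tag{7}$$

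*Proof of the claim.* Start at a bounded stopping time $\tau$. Divide $[\tau+m,\tau+2m)$ into blocks, with $q=\lfloor c_1\log m\rfloor$ and $\Omega=\{0,1\}^q$. By Theorem 1 and Lemma 5, except with probability $O(m^{-1})$, some open block has $|g|\ge e^{-Cm}|s_i(\tau)|$. Let $\tau'$ be the end of the first such block, or $\tau+2m$ if there is none.

The selection of this block does not depend on its own word. By (2),

$$s_i(\tau'+u)=f_0+\Big(w\sum_n\omega_na^n\Big)\,g\,\mathbf e_i^{\mathsf T}\Pi(\tau',\tau'+u)\chi ,$$

where only the bracket depends on $\omega$. By admissibility, its $2^q$ values are separated by at least $e^{-Cq^5}\ge e^{-m}$. So, apart from a further probability $2^{-q}$,

$$\log|s_i(\tau'+u)|\ge\log|s_i(\tau)|+\log\big|\mathbf e_i^{\mathsf T}\Pi(\tau',\tau'+u)\chi\big|-Cm .$$

The middle term on the right is a copy of $X(u)$ independent of $\mathcal F_{\tau'}$.

Perform this construction $k$ times in succession, starting from time zero. Between $m$ and $t-ku$ slots then remain, and Theorem 2 bounds the loss over them. A union bound proves (7).

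*Concentration.* For large $u_0$, define a *doubling sequence* by $u_{n+1}=2u_n+5\lceil\sqrt{u_n}\rceil$. Apply (7) with $s(0)=\chi$ and $k=2$. The variable $Y_n=Z(u_{n+1})-(Z_1+Z_2)/2$ has a negative part with expectation at most $Cu_n^{-\delta}$. Hence

$$z(u_{n+1})\ge z(u_n)-Cu_n^{-\delta},\qquad \mathbb E|Y_n|\le z(u_{n+1})-z(u_n)+Cu_n^{-\delta}.\tag{8}$$

It follows that $\sum_n\mathbb E|Y_n|<\infty$. All the variables are bounded, so

$$\operatorname{Var}Z(u_{n+1})\le\tfrac12\operatorname{Var}Z(u_n)+C\,\mathbb E|Y_n| .$$

Therefore $\sum_n\operatorname{Var}Z(u_n)<\infty$.

*Convergence of the means.* Put $\lambda=\limsup_uz(u)$ and fix $\varepsilon>0$. By (8), some doubling sequence has $z(u_n)\ge\lambda-\varepsilon$ for all $n$. Fix $k_0\ge2$. For large $t$, choose $n$ with $k_0u_n\le t<3k_0u_n$, and apply (7) with $k=\lfloor t/u_n\rfloor-1$. This gives

$$z(t)\ge\lambda-\varepsilon-C/k_0-o(1).$$

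Since $\varepsilon$ and $k_0$ are arbitrary, $z(t)\to\lambda$.

*Almost sure bounds.* Along each doubling sequence, Chebyshev's inequality gives $\sum_n\mathbb P(|Z(u_n)-\lambda|>\varepsilon)<\infty$. Thus $\limsup_nX(u_n)/u_n\le\lambda$ almost surely. Using (7) with $k=1$, we also get $\liminf t^{-1}\log|s_i(t)|\ge\lambda$ along the times $t=u_n+3\lceil\sqrt{u_n}\rceil$, for every initial state with $|s_i(0)|=1$.

We have $u_n=2^nu_0\big(1+O(u_0^{-1/2})\big)$ uniformly in $n$. So the union of the doubling sequences with $U\le u_0\le2U$ has consecutive ratios $1+O(U^{-1/2})$. Inequality (6) carries the lower bound forward from these times and the upper bound backward, with error $O(U^{-1/2})$ in the rate. Letting $U\to\infty$ proves the lower bound of the theorem for all $s(0)\ne0$, and the upper bound for $s(0)=\chi$.

*Other finitely supported states.* Let $\mathcal U$ be the set of finitely supported initial states for which $\limsup_tt^{-1}\log|s_i(t)|\le\lambda$ almost surely. It is a linear space containing $\chi$.

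Let $s\in\mathcal U$, and let $(x',x)$ be an arc of weight $w$. With positive probability, this arc fires in the first slot and no other arc incident with the support of $s$ is sampled. By time invariance,

$$s+w(\sigma_{x'x}s_{x'}-s_x)\,\mathbf e_x\in\mathcal U .$$

The graph is connected and has a negative cycle, so for $s=\chi$ the bracket is nonzero on some arc. Hence $\mathbf e_x\in\mathcal U$ for some $x$. Applying the same relation to $\mathbf e_x$ and the arcs leaving $x$ puts the coordinate vectors of its neighbors in $\mathcal U$. By connectivity, $\mathcal U$ contains every finitely supported state. ∎

### 4.6 Proof of Proposition 1

(i) Take an undirected positive path with $n$ nodes, and let $1/\alpha=2-2\cos(\pi k/n)$ for some $1\le k<n$. This is a Laplacian eigenvalue. The corresponding eigenvector is sent to zero if all arcs fire in the first slot, which has positive probability. These values of $\alpha$ are dense in $(1/4,\infty)$.

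(ii) Take the undirected positive 4-regular tree with root $i$, and let all sampling and attention probabilities be $1/2$. Put $n=\lfloor t/2\rfloor$. With probability at least $ct^{-1/2}$, exactly $n$ of the first $t$ slots have $B_\tau=1$. Condition on this event.

Call a node at distance $n$ *connected* if the arcs of its path to $i$ fire successively in these $n$ slots. The number $Y$ of connected nodes is a generation size of a supercritical branching process, so $\mathbb EY^2\le C(\mathbb EY)^2$. By the Paley–Zygmund and Markov inequalities, $Y$ lies between $\mathbb EY/2$ and $C\,\mathbb EY$ with probability at least $c$.

Select each node at distance $n$ independently with probability $1/\mathbb EY$. Then exactly one connected node is selected with probability at least $c$. So some deterministic set $S$ has the same property.

Let $s(0)$ equal $1-\alpha^{-n}$ on $S$ and one elsewhere. Constant states are fixed, and each connected node of $S$ contributes $-1$ at the root. Hence $s_i(t)=0$ whenever exactly one node of $S$ is connected.

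(iii) Let $i$ be an endpoint of a negative edge, and let $F=\Pi(0,t)_{ii}$. At $\alpha=0$, every entry of $W_\tau$ is a polynomial in $-\beta$ with nonnegative coefficients. So the degree of $F$ in $\beta$ is at least the number of slots in which a negative arc into $i$ fires. Its expectation is at least $p^2t$.

For any complex $z$, the mean of $\log|x-z|$ over a real interval of length $\rho$ is at least $\log(\rho/(2e))$. Factor $F$ in $\beta$, and factor its leading coefficient, an integer polynomial of degree at most $t$, in $\alpha$. For $\rho\ge2e$, the mean of $t^{-1}\mathbb E\log|F|$ over $(0,1)\times(\rho,2\rho)$ is then at least

$$p^2\log\frac{\rho}{2e}-\log(2e).$$

On this rectangle, $t^{-1}\log|F|$ is uniformly bounded above. By Theorem 4 and Fatou's lemma, the mean of $\lambda$ obeys the same lower bound, which is positive for large $\rho$. ∎

## 5 Conclusions

For bounded degrees and almost all weights, independent arcs give signed dynamics a Harnack inequality whose constants do not depend on the size of the network. It turns the no-survivor property into a statement about speed, magnitude and growth rate. On undirected, persistently frustrated networks with recurring edges, it gives divergence of every node along all times once one node diverges exponentially. If such a network is time-invariant, it also gives a common deterministic exponent.

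Several questions remain open. We do not know the optimal failure probability in Theorem 2, or whether Theorems 2 and 4 extend to directed graphs with short return paths. Admissibility excludes all rational weights, and we do not know which of them satisfy Theorem 1. It would also be interesting to compare the exponent of an infinite network with those of its large finite approximations.
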